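# Near-Optimal Algorithms for Robust and Partial Semi-Discrete Optimal Transport with Quadratic Cost in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust and partial semi-discrete optimal transport (OT) to $n$ points in $\mathbb R^d$ can be solved to high precision in $n^{O(d)}$ time, given an oracle for the continuous distribution. We show that for the squared Euclidean cost and fixed $d$, the optimal exponent is $\lceil d/2\rceil$.

First, we compute complete, $\alpha$-partial and $\lambda$-robust plans with additive error $\varepsilon$ in expected time $O(n^{\lceil d/2\rceil+\eta}\log^{d+6}(1/\varepsilon))$ on a real RAM, for any fixed $\eta>0$. The density is arbitrary on a domain of unit diameter. It is accessed through $O(n^{\lceil d/2\rceil}\log^{d+3}(1/\varepsilon))$ queries, each asking for the mass of a simplex intersected with a ball.

Second, for $d\ge3$ and every cost $\|a-b\|^p$ with $p\ge 1$, we prove that producing an assignment with error $n^{-\lceil d/2\rceil-4}$ takes $\Omega(n^{\lceil d/2\rceil})$ queries. This holds even if the oracle integrates polynomials of bounded degree over semi-algebraic sets of bounded complexity.

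Finally, under the Exponential Time Hypothesis, computing the robust or partial quadratic cost to high precision needs an exponent linear in $d$, even for the uniform distribution on a cube.

## 1 Introduction

Let $\mu$ be a probability distribution with a density on a compact set $A\subset\mathbb R^d$, and let $\nu$ be a distribution on a set $B$ of $n$ sites. Moving a unit of mass from $a$ to $b$ costs $c(a,b)=\|a-b\|^p$. *Semi-discrete optimal transport* asks for the cheapest way to move $\mu$ onto $\nu$. Two variants limit the influence of outliers. In *$\alpha$-optimal partial transport* ($\alpha$-OPT), only a mass of $\alpha$ is moved [9]. In *$\lambda$-robust OT* ($\lambda$-ROT), mass may be discarded at a price of $\lambda$ per unit [21].

Agarwal, Raghvendra, Shirzadian and Yao [4] describe the optimal solutions of both variants by restricted Laguerre diagrams, and compute them within error $\varepsilon$ in $n^{O(d)}\log(1/\varepsilon)$ time. They suggest that the size of weighted Voronoi diagrams makes a large improvement difficult. For $p=2$, such a diagram has $\Theta(n^{\lceil d/2\rceil})$ faces in the worst case.

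This raises two questions. Can the whole optimization be done at the price of one diagram? And must that price be paid, when the solution is specified by only $n$ weights? For $p=2$ we answer yes to both, up to lower-order factors, when $\mu$ is given by an oracle.

**Related Work.** The link between transport and Laguerre diagrams is due to Aurenhammer *et al.* [5]. Cells clipped by balls appear in [7, 10]. Damped Newton methods converge under regularity and connectivity assumptions on $\mu$ [18].

For arbitrary densities, cost scaling takes $n^{O(d)}\log(1/\varepsilon)$ time [2, 3, 4]. The analysis in [4] spends about $n^{d+1}$ queries and $n^{d+2}$ time per bit of precision. For $p=2$, a cutting-plane method [16] finds near-optimal dual weights in $\tilde O(n^{\lceil d/2\rceil+1}+n^3)$ time, by building $\tilde O(n)$ diagrams.

Taşkesen *et al.* [22] prove #P-hardness when $d$ is part of the input. Their result does not address the dependence on $n$ in fixed dimension. We know of no published superlinear lower bound for that setting.

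**Our Results.** Throughout, $k=\lceil d/2\rceil$. Except in Section 4.3, the dimension is a constant.

First, for $p=2$ we solve complete OT, $\alpha$-OPT and $\lambda$-ROT with $n^k\,\mathrm{polylog}(1/\varepsilon)$ simplex-and-ball queries and $n^{k+\eta}\,\mathrm{polylog}(1/\varepsilon)$ expected time (Theorem 3.4). The plan meets its mass constraints exactly. The main step replaces the infinite matrix of reduced costs, up to a constant factor, by distances in a graph about as large as one diagram. The degree of our polylogarithm grows with $d$, while the bound of [4] is linear in $\log(1/\varepsilon)$. Our bound is the better one whenever $\log(1/\varepsilon)=n^{o(1)}$.

Second, for $d\ge3$ and all $p\ge1$, we prove an unconditional lower bound of $\Omega(n^k)$ queries at error $n^{-k-4}$ (Theorem 4.3). It covers randomized algorithms whose output assigns the points of $\mathbb R^d$ to sites, possibly fractionally, with no further access to the oracle. For $p=2$ the query complexity at this accuracy is therefore $\tilde\Theta(n^k)$. At a smaller, still inverse-polynomial error, the bound holds for smooth and nearly uniform densities (Corollary 4.4).

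Finally, we show that the obstacle persists without an oracle. Assuming the Exponential Time Hypothesis (ETH), the robust and partial quadratic costs between explicit uniform distributions cannot be computed to high precision with an exponent of $o(d)$ (Theorem 4.5).

## 2 Slacks in Partial and Robust Semi-Discrete Optimal Transport

**Plans.** A *rule* is a measurable map $\pi:\mathbb R^d\to[0,1]^B$ with $\sum_b\pi_b\le1$. It sends a fraction $\pi_b(a)$ of the mass at $a$ to $b$. Its mass, cost and robust cost are
$$\mathrm M(\pi)=\sum_b\int\pi_b\,d\mu,\qquad \mathrm{cost}(\pi)=\sum_b\int c(a,b)\pi_b(a)\,d\mu,\qquad w_\lambda(\pi)=\mathrm{cost}(\pi)+\lambda(1-\mathrm M(\pi)).$$
A rule is a *transport plan* if $\int\pi_b\,d\mu\le\nu(b)$ for all $b$. The $\alpha$-OPT problem minimizes the cost over plans of mass $\alpha$, and complete OT is the case $\alpha=1$. The $\lambda$-ROT problem minimizes $w_\lambda$ over all plans. A feasible plan is *$\varepsilon$-close* if its objective is within $\varepsilon$ of the optimum.

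**Model.** In Sections 2 and 3, $p=2$, and $A\cup B$ lies in a given cube $\Omega$ of diameter $\Delta$. We translate and rescale so that $0\in\Omega$ and $\Delta=1$. We use a real RAM and an oracle that returns $\mu(\sigma\cap K)$ for a simplex $\sigma$ and a ball $K$. Balls enter because restricted Laguerre cells have spherical boundaries.

**A balanced formulation.** Following a standard device [9], we add a dummy source $*$ and a dummy site $\circ$, both of mass $m_0$. Let $\bar\mu$ and $\bar B$ be the enlarged source measure and site set. Sending mass to $\circ$ is free.

- For $\alpha$-OPT, set $m_0=1-\alpha$ and $c(*,b)=0$. Every plan of mass $\alpha$ extends to a coupling of equal cost. Conversely, every coupling moves at least $\alpha$ from $A$ to $B$, and scaling this part down to mass $\alpha$ does not raise the cost.
- For $\lambda$-ROT with $\lambda\le1$, set $m_0=1$ and $c(*,b)=\lambda$ for $b\in B$. Every plan extends to a coupling, and the cost of a coupling is the robust cost of its restriction to $A\times B$. If $\lambda>1$, completing a plan never raises its robust cost, so we solve $1$-OPT instead.

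It thus suffices to solve a balanced problem with total mass at most $2$ and costs in $[0,1]$. Let OPT be its optimal value.

**Slacks.** For a cost function $f$ and weights $y:\bar B\to\mathbb R$, define
$$F_f(y)=\sum_{b\in\bar B}\nu(b)y(b)+\int\min_{b\in\bar B}\big(f(a,b)-y(b)\big)\,d\bar\mu(a).$$
The *slack* of a pair is
$$s_y(a,b)=c(a,b)-y(b)-\min_{b'\in\bar B}\big(c(a,b')-y(b')\big)\ \ge 0 .$$
For every coupling $\tau$ and all weights $z$,
$$\int c\,d\tau=F_c(y)+\int s_y\,d\tau,\qquad F_c(y+z)=F_c(y)+F_{s_y}(z).\tag{1}$$
In particular, $\mathrm{gap}(y):=\mathrm{OPT}-F_c(y)=\inf_\tau\int s_y\,d\tau$ is nonnegative.

The next lemma shows that a crude approximation of the slacks gives geometric convergence. This is the principle of iterative refinement, used for shortest paths in [19] and for regression in [1].

**Lemma 2.1** (Refinement). *Suppose that, almost everywhere,*
$$\tilde s\le s_y+\delta\qquad\text{and}\qquad s_y\le8\tilde s+\delta.\tag{2}$$
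*Suppose a coupling $\tau$ and weights $z$ satisfy $\int\tilde s\,d\tau\le F_{\tilde s}(z)+\delta$. Then*
$$\mathrm{gap}(y+z)\le\tfrac78\,\mathrm{gap}(y)+4\delta,\qquad \int c\,d\tau-F_c(y)\le8\,\mathrm{gap}(y)+26\delta.$$

*Proof.* Let $P=\int\tilde s\,d\tau$. The total mass is at most $2$, so $\mathrm{gap}(y)\le\int s_y\,d\tau\le8P+2\delta$. For the same reason, $F_{s_y}(z)\ge F_{\tilde s}(z)-2\delta\ge P-3\delta$. By (1),
$$0\le\mathrm{gap}(y+z)\le\mathrm{gap}(y)-P+3\delta.$$
Substituting $P\ge(\mathrm{gap}(y)-2\delta)/8$ gives the first claim. The display also gives $P\le\mathrm{gap}(y)+3\delta$, and the second claim follows from (1). ∎

## 3 A Near-Optimal Algorithm for the Quadratic Cost

Fix $\varepsilon\le1/2$ and set
$$\delta=\frac{\varepsilon}{300},\qquad J=\lceil\log_{8/7}(2/\delta)\rceil,\qquad S=2^{J+2},\qquad \theta=\frac{\delta}{20(d+2)S}.$$
All weights used to build a graph will lie in $[-(S-2),0]$, so all slacks are at most $S$.

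For $x\ge0$, let $\langle x\rangle$ be the largest element of $\{0,\theta,2\theta,4\theta,\dots\}$ that is at most $x$. Then
$$\langle x\rangle\le x\le2\langle x\rangle+\theta.\tag{3}$$
On $[0,S]$, this rounding takes $L=O(\log(1/\varepsilon))$ values.

We use three published results.

- **(T1)** A bounded intersection of $h$ halfspaces in $\mathbb R^{d+1}$ can be triangulated, together with its faces, by $O(h^k)$ simplices in $O(h\log h+h^k)$ time [11, 14].
- **(T2)** Consider a graph with $m$ edges, integer demands and capacities bounded by $U$, and integer costs bounded by $C$. A minimum-cost flow can be computed in $m^{1+o(1)}\log U\log C$ time [13, 23].
- **(T3)** In such a graph without negative cycles, single-source shortest paths can be computed in $m\,\mathrm{polylog}(m)\log C$ expected time [6].

### 3.1 Approximating the Slacks

Fix weights $y$. For $a\in\Omega$ and $b\in B$, define
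$$u(a)=\min_{b'\in B}\big(\|a-b'\|^2-y(b')\big),\qquad t(a,b)=\|a-b\|^2-y(b)-u(a),\qquad v(a)=u(a)+y(\circ).$$
The Laguerre cell of $b$ is the set where $t(\cdot,b)=0$. Its restricted cell, in the sense of [4], is the part where also $v\le0$. With $v^+$ and $v^-$ the positive and negative parts of $v$,
$$s_y(a,b)=t(a,b)+v^+(a),\qquad s_y(a,\circ)=v^-(a).\tag{4}$$
On each Laguerre cell, all $n$ functions $t(\cdot,b)$ are affine and nonnegative. The balls affect the slacks only through the single function $v$.

**Decomposition of $\Omega$.** Let $\ell_b(a)=\|b\|^2-2a\cdot b-y(b)$, so that $|\ell_b|\le S$ on $\Omega$. Apply (T1) to the polytope
$$\{(a,h):a\in\Omega,\ -2S\le h\le\min_b\ell_b(a)\}$$
and project its upper facets. This cuts $\Omega$ into $O(n^k)$ simplices, each inside one Laguerre cell.

In each simplex, let $\beta_0,\dots,\beta_d$ be the barycentric coordinates. Group its points into *regions* according to the values
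$$\langle\beta_0\rangle,\dots,\langle\beta_d\rangle,\ \langle v^+\rangle,\ \langle v^-\rangle .$$
There are $O(n^kL^{d+2})$ regions. Each is a polytope with $O(1)$ facets intersected with a spherical shell, so $O(1)$ queries give its mass. Boundaries have zero mass.

For each region $\varphi$, choose a point $r_\varphi$ in its polytope. We have $t(a,b)=\sum_i\beta_i(a)\,t(q_i,b)$, where the $q_i$ are the vertices of the simplex and $0\le t(q_i,b)\le S$. Hence (3) gives, for all $a\in\varphi$ and $b\in B$,
$$t(a,b)\le2t(r_\varphi,b)+(d+1)\theta S,\qquad t(r_\varphi,b)\le2t(a,b)+(d+1)\theta S.\tag{5}$$

**Separating simplices.** Joining every region to every site would take about $n^{k+1}$ edges. To avoid this, lift $r_\varphi$ to $x_\varphi=(r_\varphi,\min_b\ell_b(r_\varphi))$, and define the affine functions $g_b(a,h)=\ell_b(a)-h$. Then
$$t(r_\varphi,b)=g_b(x_\varphi)\ge0 .$$
The lifted points lie in the box $\Omega\times[-S,S]$, on which $g_b\le2S$.

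The next lemma covers this nonnegative matrix by blocks, each certified by one simplex. Its proof uses the recursion of Clarkson's nearest-neighbor structure [14].

**Lemma 3.1.** *Let $X$ be a set of $m$ points in a box in $\mathbb R^{d+1}$, and let $\mathcal H$ be a set of $n\ge 2$ affine functions that are nonnegative on $X$. For any fixed $\eta>0$, one can compute triples $(\sigma,X_\sigma,\mathcal H_\sigma)$ in $O(m\log n+n^{k+\eta})$ expected time such that:*

*(i) $\sigma$ is a simplex in the box, $X_\sigma\subseteq X\cap\sigma$, and all functions of $\mathcal H_\sigma\subseteq\mathcal H$ are nonnegative on $\sigma$;*

*(ii) the sets $X_\sigma\times\mathcal H_\sigma$ cover $X\times\mathcal H$;*

*(iii) $\sum|X_\sigma|=O(m\log n)$ and $\sum|\mathcal H_\sigma|=O(n^{k+\eta})$.*

**The slack graph.** Apply Lemma 3.1 to the points $x_\varphi$ and the functions $g_b$. The directed graph $G_y$ has a node for each region, for $*$, and for each site of $\bar B$.

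Consider a triple whose simplex $\sigma$ has vertices $q_i$. For each $x_\varphi\in X_\sigma$, round its barycentric coordinates in $\sigma$ by $\langle\cdot\rangle$ to get a vector $\omega$. Create one *hub* $(\sigma,\omega)$ for each vector that occurs. A triple has at most $L^{d+2}$ hubs. The edges are:

- $\varphi\to(\sigma,\omega)$, of length $\langle v^+\rangle$, where $\omega$ is the vector of $x_\varphi$;
- $(\sigma,\omega)\to b$, of length $\sum_i\omega_ig_b(q_i)$, for each $g_b\in\mathcal H_\sigma$;
- $\varphi\to\circ$, of length $\langle v^-\rangle$;
- $*\to b$, of length $s_y(*,b)$, for each $b\in\bar B$.

Finally, halve every length and round it down to a multiple of $\theta$. For $a\in\varphi$, let $\tilde s(a,b)$ be the distance from $\varphi$ to $b$ in $G_y$. Define $\tilde s(*,b)$ in the same way.

**Lemma 3.2.** *The graph $G_y$ has $O(n^{k+\eta}L^{d+2})$ edges, all of nonnegative length, and $\tilde s$ satisfies (2).*

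### 3.2 Our Algorithm

Transport with cost $\tilde s$ is a minimum-cost flow problem on $G_y$.

**Lemma 3.3.** *Suppose $G_y$ has $m$ edges and $\tilde s\le U$, where $1\le U\le S$. In $m^{1+o(1)}L^2$ expected time, one can compute a coupling $\tau$ and weights $z\in[-U,0]^{\bar B}$ with $\int\tilde s\,d\tau\le F_{\tilde s}(z)+\delta$. The coupling has exact marginals, and it splits all points of a region in the same proportions.*

Lemmas 3.1–3.3 are proved in Appendix A. The algorithm starts with $y_0=0$ and performs the following steps for $j=0,\dots,J$.

1. *Discretize:* Compute the regions for $y_j$ and query their masses.
2. *Sparsify:* Build the graph $G_{y_j}$.
3. *Solve:* Apply Lemma 3.3 with $U=2^{j+1}$ to obtain $\tau_j$ and $z_j$.
4. *Update:* Set $y_{j+1}=y_j+z_j$.

It returns the plan derived from $\tau_J$ as described in Section 2.

### 3.3 Analysis

**Correctness.** We claim that $y_j$ takes values in $[-(2^{j+1}-2),0]$. If this holds for $j$, all slacks are at most $2^{j+1}-1$. So $\tilde s\le2^{j+1}$, Step 3 is valid, and the claim holds for $j+1$. This also confirms the bound on the weights assumed above.

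Since $F_c(0)\ge0$, we have $\mathrm{gap}(y_0)\le2$. Lemma 2.1 gives
$$\mathrm{gap}(y_J)\le2(7/8)^J+32\delta\le33\delta .$$
By the same lemma, the cost of $\tau_J$ is at most $F_c(y_J)+290\delta\le\mathrm{OPT}+\varepsilon$. The weights $y_J$ certify this bound.

**Efficiency.** There are $O(L)$ rounds. Each makes $O(n^kL^{d+2})$ queries and solves one flow problem with $O(n^{k+\eta}L^{d+2})$ edges. Starting from a smaller $\eta$ absorbs the $o(1)$ in the exponent. We obtain the following theorem.

**Theorem 3.4.** *Fix $d\ge1$ and $\eta>0$, and let $c(a,b)=\|a-b\|^2$. Let $\mu$ have a density and let $\nu$ have $n$ atoms, both supported in a given cube of diameter $\Delta$. Let $0<\varepsilon\le\Delta^2/2$. For any $\alpha\in(0,1]$ or $\lambda>0$, an $\varepsilon$-close $\alpha$-OPT or $\lambda$-ROT plan can be computed using*
$$O\big(n^{\lceil d/2\rceil}\log^{d+3}(\Delta^2/\varepsilon)\big)$$
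*queries for the mass of a simplex intersected with a ball, and*
$$O\big(n^{\lceil d/2\rceil+\eta}\log^{d+6}(\Delta^2/\varepsilon)\big)$$
*additional expected time on a real RAM.*

For complete OT, the dummy points and the function $v$ can be omitted, so simplex queries suffice.

## 4 A Matching Lower Bound

We now give the algorithm a stronger oracle and ask less of its output.

**Queries of order $D$.** Such a query specifies a set $R$, defined by the signs of at most $D$ polynomials of degree at most $D$, and a polynomial $f$ of degree at most $D$. It returns $\int_Rf\,d\mu$ exactly. The queries of Theorem 3.4 have order $d+2$.

**Accurate rules.** The algorithm outputs a rule $\pi$ in any representation. The rule must be determined by the input, the random bits and the answers received. It is *$\varepsilon$-accurate* if:

- its total overload $\sum_b(\int\pi_b\,d\mu-\nu(b))^+$ is at most $\varepsilon$;
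- its objective is at most the optimum plus $\varepsilon$;
- in the case of $\alpha$-OPT, $\mathrm M(\pi)\ge\alpha-\varepsilon$.

Every $\varepsilon$-close plan is $\varepsilon$-accurate.

We place a small signed perturbation near each of $\Theta(n^k)$ faces of a Voronoi diagram. Each perturbation changes the mass of a cell, yet any one query detects only $O(1)$ of them.

### 4.1 The Construction

Fix $d\ge3$, $p\ge1$, $D$ and $\alpha$. Hidden constants may depend on these, and $n$ is large. Set
$$m=\Big\lfloor\frac{n-1}{k+1}\Big\rfloor,\qquad N=m^k,\qquad \rho=\frac1{8m},\qquad w=\frac{\rho}{m^{k+1}},\qquad E=2D+1 .$$

**Sites.** We put the sites on skew lines, a classical source of large Voronoi diagrams (see [17] for early lower bounds). Work in $\mathbb R^k\times\mathbb R^{k-1}$, with a zero coordinate appended if $d$ is even. The lines are
$$b_1(t)=(te_1,0),\qquad b_j(t)=(te_j,e_{j-1})\quad(2\le j\le k).$$
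For $x\in[0,1]^k$, let $\Psi(x)=(x,z)$, where $z_{j-1}=(1+x_1^2-x_j^2)/2$ for $2\le j\le k$. Expanding the squares gives
$$\|\Psi(x)-b_j(t)\|^2=R(x)+(x_j-t)^2,\qquad R(x)=\|x\|^2-x_1^2+\|z\|^2.\tag{6}$$
Thus $\Psi(x)$ is equidistant from the $k$ lines. The first two lines are at distance $1$ from each other, so $R(x)\ge1/4$.

For $j\in[k]$ and $i\in[m]$, we will choose a *wall*
$$t_{j,i}\in\frac{i-1/2}{m}+\{w,2w,\dots,m^{k+1}w\}.$$
The *main sites* are $b_1(t_{1,i}\pm\rho)$ and, for $j\ge2$, $b_j(t_{j,i}-\rho)$. Let $B^*$ consist of the sites $b_1(t_{1,i}-\rho)$, and let $V^*$ be the union of their ordinary Voronoi cells.

**Gadgets.** Each label $\mathbf i\in[m]^k$ has a gadget made of balls indexed by $\mathbf l\in\{0,\dots,E\}^k$. Define $x(\mathbf i,\mathbf l)$ by
$$x_1=t_{1,i_1}+(2l_1-1)w,\qquad x_j=t_{j,i_j}+(2l_j-1)(2E+1)w\quad(j\ge2).$$
The ball $K(\mathbf i,\mathbf l)$ has center $\Psi(x(\mathbf i,\mathbf l))+\zeta_{\mathbf i}$ and radius $r$. The shifts $\zeta_{\mathbf i}\in\mathbb R^d$ and the radius will satisfy $\|\zeta_{\mathbf i}\|,r\le c_0\rho w$ for a small constant $c_0$.

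**Lemma 4.1.** *The ball $K(\mathbf i,\mathbf l)$ lies in $V^*$ if $l_1=0$ and $l_2,\dots,l_k\ge1$. Otherwise it is disjoint from $V^*$. At each of its points, the costs of reaching the nearest site in $B^*$ and the nearest other main site differ by at least $g$, where $g=\Theta(m^{-k-3})$.*

Fix a smooth probability density on the ball of radius $r$, and let $\beta_{\mathbf i,\mathbf l}$ be its translate to $K(\mathbf i,\mathbf l)$. For a parameter $\gamma\in(0,\alpha/2]$, put $\kappa=\gamma/(N2^{Ek})$ and define the signed measure
$$\xi_{\mathbf i}=(-1)^{k-1}\kappa\sum_{\mathbf l}\ \prod_{j=1}^k(-1)^{l_j}\binom E{l_j}\ \beta_{\mathbf i,\mathbf l}.$$
Let $|\xi_{\mathbf i}|$ be the same sum with all signs removed. Then $\xi_{\mathbf i}$ has total mass $0$, and $|\xi_{\mathbf i}|$ has mass $\gamma/N$. Since $\sum_{l\ge1}(-1)^l\binom El=-1$, Lemma 4.1 gives
$$\xi_{\mathbf i}(V^*)=\kappa.\tag{7}$$

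**Lemma 4.2.** *The walls, the shifts and a radius $r\ge m^{-O(1)}$ can be chosen so that, for every query $(R,f)$ of order $D$, only $O(1)$ labels $\mathbf i$ have $\int_Rf\,d\xi_{\mathbf i}\ne0$.*

Both lemmas are proved in Appendix B.

**The distributions.** Let $\Omega_0=[-1,2]^d$ and $\lambda_0=1+\mathrm{diam}(\Omega_0)^p$. The distribution $\mu_0$ is the sum of three parts:

- the measure $\sum_{\mathbf i}|\xi_{\mathbf i}|$;
- a uniform mass of $\alpha-\gamma$ on $\Omega_0$;
- a uniform mass of $1-\alpha$ on a remote unit ball.

For a main site $b$, let $\nu(b)$ be the $\mu_0$-mass of its Voronoi cell within $\Omega_0$. The remaining mass $1-\alpha$ of $\nu$ sits on one remote site. We place the remote ball and site so that transport between either of them and $\Omega_0$, or between the two, costs at least $\lambda_0$.

For each label, $\mu_{\mathbf i}=\mu_0+\xi_{\mathbf i}$ is also a probability distribution with a density. For $\lambda$-ROT we use the construction with $\alpha=1$. After rescaling space by a constant, we may assume $\lambda=\lambda_0$.

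### 4.2 Analysis

**Theorem 4.3.** *Fix $d\ge3$, $p\ge1$, $D$, and either $\alpha\in(0,1]$ or $\lambda>0$. Let $\varepsilon=n^{-\lceil d/2\rceil-4}$. Suppose a randomized algorithm accesses $\mu$ through queries of order $D$ and, on every instance with at most $n$ sites, outputs an $\varepsilon$-accurate rule for $\alpha$-OPT (respectively, $\lambda$-ROT) with probability at least $2/3$. Then it makes $\Omega(n^{\lceil d/2\rceil})$ queries in expectation on some instance of diameter $O(1)$.*

*Proof.* We argue for any $\varepsilon=O(\gamma n^{-k-4})$. The theorem is the case $\gamma=\alpha/2$.

Suppose $\pi$ is $\varepsilon$-accurate for $\mu_0$, and let $\chi=\sum_{b\in B^*}\pi_b$. We show that $\pi$ fails on all but $o(N)$ of the distributions $\mu_{\mathbf i}$.

Define the excess at a point $a$ by
$$e(a)=\sum_b\pi_b(a)c(a,b)+\lambda_0\Big(1-\sum_b\pi_b(a)\Big)-\min\Big\{\lambda_0,\min_bc(a,b)\Big\}\ \ge0 .$$
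Sending each point of $\Omega_0$ to its nearest site is a plan of mass $\alpha$ with zero excess. In both problems, accuracy therefore implies $\int e\,d\mu_0\le(1+\lambda_0)\varepsilon$.

On $\Omega_0$, the excess is at least the fraction of mass not sent to a main site. So the main sites receive at least $\alpha-O(\varepsilon)$. Those outside $B^*$ receive at most $\alpha-\nu(B^*)+\varepsilon$. Hence
$$\int\chi\,d\mu_0\ge\nu(B^*)-O(\varepsilon).\tag{8}$$

On the gadgets, Lemma 4.1 gives $e\ge g\,|\chi-\mathbf 1_{V^*}|$. Therefore
$$\sum_{\mathbf i}\int|\chi-\mathbf 1_{V^*}|\,d|\xi_{\mathbf i}|=O(\varepsilon/g)=o(\kappa N).$$
For all but $o(N)$ labels, the summand is at most $\kappa/2$. For each such label, (7) and (8) give
$$\int\chi\,d\mu_{\mathbf i}\ge\nu(B^*)+\kappa/2-O(\varepsilon)>\nu(B^*)+\varepsilon,$$
because $\varepsilon=o(\kappa)$. So $\pi$ overloads $B^*$ under $\mu_{\mathbf i}$.

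Now run the algorithm with the same random bits on $\mu_0$ and on $\mu_{\mathbf i}$, for a uniformly random label $\mathbf i$. Let $Q$ be the number of queries made on $\mu_0$. By Lemma 4.2, the two runs are identical for all but $O(Q)$ labels. The probability that both runs succeed is therefore at most $O(\mathbb E[Q]/N)+o(1)$. It is also at least $1/3$. Thus $\mathbb E[Q]=\Omega(N)$. ∎

**Corollary 4.4.** *In the setting of Theorem 4.3:*

*(i) An algorithm that makes $O(n^a\varepsilon^{-b})$ queries for all $n$ and $\varepsilon$ must have $a+(k+4)b\ge k$. In particular, if $a$ does not depend on $d$, then $b\ge1-O(1/d)$.*

*(ii) For complete OT and $\lambda$-ROT, the bound $\Omega(n^k)$ holds for some $\varepsilon\ge n^{-O(1)}$ even if $\mu$ has a smooth density on a cube that is within a factor $1\pm1/n$ of uniform.*

*Proof.* For (i), substitute $\varepsilon=n^{-k-4}$. For (ii), the densities $\beta_{\mathbf i,\mathbf l}$ can be taken of size $O(r^{-d})\le n^{O(1)}$. Choose $\gamma=n^{-C}$ for a large constant $C$ in the proof above. ∎

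### 4.3 Explicit Distributions

For an explicitly given density, an algorithm is not confined to queries. We show that the exponent must still grow linearly with $d$. Here the dimension is part of the input.

**Theorem 4.5.** *Let $p=2$, let $\mu$ be uniform on a cube in $\mathbb R^d$, and let $\nu$ be uniform on a set of rational points. Assuming ETH, for no computable function $f$ can the optimal $\lambda$-ROT cost, or the optimal $\alpha$-OPT cost, be computed within error $\varepsilon$ in time $f(d)\,(I+\log(1/\varepsilon))^{o(d)}$. Here $I$ is the bit length of the input, which includes $\lambda$ or $\alpha$.*

The proof, in Appendix B, detects a clique by an alternating sum of robust costs.

## 5 Discussion

For the quadratic cost in fixed dimension, high-precision semi-discrete OT from an oracle has the same worst-case exponent as a single Laguerre diagram. Discarding outliers does not change that exponent.

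Our upper bound relies on differences of quadratic costs being affine, so for $p\ne2$ we prove only the lower bound. We also leave open whether the power of $\log(1/\varepsilon)$ can be made independent of $d$, and what the exact exponent is for explicit densities such as the uniform one.

## A Proofs from Section 3

*Proof of Lemma 3.1.* Say that a function *conflicts* with a simplex if it is negative at one of its vertices. In coefficient space, the functions that conflict with a given simplex form a union of at most $d+2$ halfspaces. These ranges have bounded VC dimension.

Let $h$ be a large constant. By the $\varepsilon$-net theorem [15], a random sample $\mathcal N\subseteq\mathcal H$ of size $O(h\log h)$ has the following property with probability at least $1/2$: a simplex with no conflict in $\mathcal N$ has at most $|\mathcal H|/h$ conflicts in $\mathcal H$. If $\mathcal H$ is smaller than the sample size, take $\mathcal N=\mathcal H$.

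The part of the box where all functions of $\mathcal N$ are nonnegative contains $X$. Triangulate it by (T1) into $O((h\log h)^k)$ simplices. For $h$ large, this number is at most $h^{k+\eta}$. List the conflicts of each simplex by brute force, and resample if some list is longer than $|\mathcal H|/h$.

Assign each point of $X$ to one simplex containing it. For each simplex $\sigma$, output its points $X_\sigma$ and its non-conflicting functions $\mathcal H_\sigma$. Then recurse on $X_\sigma$ and the conflicting functions, unless one of these sets is empty.

Property (i) holds by construction. Each pair in $X\times\mathcal H$ is either covered or passed to a recursive call, which gives (ii). The depth is at most $\log_hn$, and a point appears once per level. Level $i$ has at most $h^{(k+\eta)i}$ calls, each with at most $n/h^i$ functions. A call takes expected time linear in its input, and its output has linear size. Summing over the levels gives (iii) and the time bound. ∎

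*Proof of Lemma 3.2.* By Lemma 3.1(iii), $O(n^kL^{d+2}\log n)$ edges enter hubs and $O(n^{k+\eta}L^{d+2})$ edges leave them. Lengths are nonnegative by Lemma 3.1(i). By Lemma 3.1(ii), every region has a path to every $b\in B$.

Every such path has the form $\varphi\to(\sigma,\omega)\to b$. Before halving, write its length as $\Lambda=\langle v^+\rangle+\ell$, where $\ell=\sum_i\omega_ig_b(q_i)$. The function $g_b$ is affine, and $0\le g_b(q_i)\le2S$. So (3) gives
$$\ell\le t(r_\varphi,b)\le2\ell+2(d+2)\theta S .$$
Combining this with (3), (4) and (5), every $a\in\varphi$ satisfies
$$\Lambda\le2s_y(a,b)+(d+1)\theta S,\qquad s_y(a,b)\le4\Lambda+5(d+2)\theta S .$$
The same inequalities hold for the single edges $\varphi\to\circ$ and $*\to b$. After halving and rounding, the length of the path lies in $[\Lambda/2-2\theta,\ \Lambda/2]$. The choice of $\theta$ now gives (2). ∎

*Proof of Lemma 3.3.* Let $m'$ be the number of sources and sites. Round every mass down to a multiple of $\delta/(2Um')$. Then remove further multiples from the heavier side until the totals agree. Each side loses the same amount $\ell\le\delta/(2U)$.

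After scaling, the masses and lengths are integers with $O(L+\log m)$ bits. Give each edge a capacity larger than the total mass, and compute an optimal flow by (T2). Let $P$ be its cost. Its residual graph has no negative cycle. So (T3), run from an added root, gives potentials $\phi$ with $\phi(v)-\phi(u)\le\mathrm{length}(u,v)$ on every edge, with equality on edges that carry flow.

Set $z=\phi$ on $\bar B$. Each source $a$ satisfies $\min_b(\tilde s(a,b)-z(b))\ge-\phi(a)$. Hence the dual value of $z$ for the rounded masses is at least $P$.

Shift $z$ so that its maximum is $0$, and raise every value below $-U$ to $-U$. After the shift, each minimum $\min_b(\tilde s(a,b)-z(b))$ lies in $[0,U]$. Raising the values therefore changes no minimum and does not lower the dual value. Restoring the original masses gives $F_{\tilde s}(z)\ge P-U\ell$.

All paths have at most two edges, so the flow splits into source-to-site shipments in linear time. Match the removed mass greedily, at a cost of at most $U\ell$. Spread each shipment proportionally over its region. The resulting coupling has exact marginals, and
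$$\int\tilde s\,d\tau\le P+U\ell\le F_{\tilde s}(z)+\delta. \qquad ∎$$

## B Proofs from Section 4

*Proof of Lemma 4.1.* Let $x=x(\mathbf i,\mathbf l)$ and $o_j=x_j-t_{j,i_j}$. By (6), the sites $b_j(t)$ are ranked at $\Psi(x)$ by $|x_j-t|$. Consecutive walls are at least $7\rho$ apart, so only the sites of the walls $t_{j,i_j}$ matter. The value of $|x_j-t|$ is:

- $\rho+o_1$ for the site in $B^*$;
- $\rho-o_1$ for the other site on the first line;
- $\rho+o_j$ for the site on line $j\ge2$.

If $l_1=0$ and all other $l_j\ge1$, the first value is $\rho-w$ and the rest are at least $\rho+w$. If $l_1\ge1$, the second value is smaller than the first by at least $2w$. If $l_1=0$ and some $l_j=0$ with $j\ge2$, line $j$ has value $\rho-(2E+1)w$, again smaller than the first by at least $2w$.

In each case the two squared distances differ by at least $2\rho w$. For $c_0$ small, half of this difference persists throughout the ball. All distances involved lie between two positive constants, so their $p$-th powers differ by $\Omega(\rho w)=\Omega(m^{-k-3})$. ∎

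*Proof of Lemma 4.2.* Let $\Pi$ be the space of polynomials on $\mathbb R^d$ of degree at most $D$, and let $C_0=\dim\Pi$. For every choice of walls, the points $x(\mathbf i,\mathbf l)$ lie in the grid $\Gamma=(w\mathbb Z\cap[0,1])^k$, which has $m^{O(1)}$ points.

*Choosing the shifts.* Take $C_0$ distinct labels, and a point $x\in\Gamma$ for each. Form the determinant of the monomial basis of $\Pi$, evaluated at the $C_0$ points $\Psi(x)+\zeta_{\mathbf i}$. The shifts move these points independently, so the determinant is a nonzero polynomial of bounded degree in the shifts. There are $m^{O(1)}$ such determinants.

Draw the shifts at random from a rational grid of sufficiently small pitch $m^{-O(1)}$, in a cube inside the ball of radius $c_0\rho w$. By the Schwartz–Zippel lemma, some outcome makes all the determinants nonzero. Their entries are bounded rationals with denominators $m^{O(1)}$, so each determinant has absolute value at least $m^{-O(1)}$. They therefore stay nonzero when each point moves by at most $r$, for some $r\ge m^{-O(1)}$. For every choice of walls, we obtain:

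**(P1)** The zero set of a nonzero $P\in\Pi$ meets the balls of fewer than $C_0$ gadgets.

*Choosing the walls.* Say that $P$ *cuts* the wall $(j,i)$ if it has different signs at the centers of two balls $K(\mathbf i,\mathbf l)$ and $K(\mathbf i,\mathbf l')$, where $i_j=i$ and $\mathbf l,\mathbf l'$ differ only in coordinate $j$. Choose all walls independently and uniformly.

Fix $P$, a direction $j$, and the walls of all other directions. For a given $i$, the relevant centers lie on $O(m^{k-1})$ curves $x_j\mapsto\Psi(x)+\zeta_{\mathbf i}$. These curves do not depend on the walls of direction $j$. On each curve, $P$ either vanishes identically or has at most $2D$ roots.

The wall can be cut only if $t_{j,i}$ is within $O(w)$ of one of these isolated roots. This has probability $O(m^{k-1}/m^{k+1})=O(m^{-2})$, independently for different $i$. So $P$ cuts at least $C_1$ walls of direction $j$ with probability at most $(O(1/m))^{C_1}$.

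Which walls $P$ cuts depends only on its signs on the fixed set $\{\Psi(x)+\zeta_{\mathbf i}:x\in\Gamma,\ \mathbf i\in[m]^k\}$. These sign patterns are the faces of an arrangement of $m^{O(1)}$ hyperplanes in $\Pi\cong\mathbb R^{C_0}$, so there are $m^{O(1)}$ of them [20]. For a large constant $C_1$, a union bound gives a choice of walls with:

**(P2)** Every $P\in\Pi$ cuts fewer than $C_1$ walls in each direction.

*Counting the detected gadgets.* Consider a query $(R,f)$. Exclude each label whose balls meet the zero set of a nonzero polynomial defining $R$. Also exclude each label $\mathbf i$ for which all $k$ walls $(j,i_j)$ are cut by defining polynomials. By (P1) and (P2), at most $DC_0+(DC_1)^k$ labels are excluded.

For any other label, there is a direction $j$ whose wall is not cut. Fix all coordinates of $\mathbf l$ except $l_j$. The resulting $E+1$ balls lie either all inside $R$ or all outside it. In the second case they contribute nothing.

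In the first case, $\int f\,d\beta_{\mathbf i,\mathbf l}$ is a polynomial of degree at most $D$ in the center of the ball. Since $\Psi$ is quadratic, it is a polynomial of degree at most $2D<E$ in $l_j$. Its sum against the coefficients $(-1)^{l_j}\binom E{l_j}$ is zero. Hence $\int_Rf\,d\xi_{\mathbf i}=0$. ∎

*Proof of Theorem 4.5.* Under ETH, no algorithm decides in $f(k)N^{o(k)}$ time whether a graph on $N$ vertices has a $k$-clique [12]. Let $k\ge4$ and $d=2k$, and assume the graph has an edge. As in [8], we encode vertices on circles in orthogonal planes.

Represent the vertex $u\in[N]$ by the unit vector
$$q_u=\frac{(N^2-u^2,\ 2uN)}{N^2+u^2}.$$
These vectors are at least $1/N$ apart. Write a point of $\mathbb R^d$ as $a=(a_1,\dots,a_k)$ with $a_i\in\mathbb R^2$. For $i<j$, let $B_{ij}$ contain one site for each ordered edge $(u,v)$. This site has $2q_u$ in block $i$, $2q_v$ in block $j$, and zeros elsewhere.

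Set $\delta=1/(4kN^2)$ and $\lambda=k+\delta$. Let $n=1+k^2N^2$, and let $\mu$ be uniform on $[-W,W]^d$ with $W=n(k+4)$.

For a set $\mathcal J$ of index pairs, let $\nu_{\mathcal J}$ be uniform on $B_{\mathcal J}=\{0\}\cup\bigcup_{ij\in\mathcal J}B_{ij}$. A ball of radius $\sqrt\lambda$ has mass at most $1/n$. So it is feasible to send every point within distance $\sqrt\lambda$ of $B_{\mathcal J}$ to its nearest site. This rule is pointwise optimal, and the optimal robust cost is
$$w_{\mathcal J}=\int\min\{\lambda,\mathrm{dist}^2(a,B_{\mathcal J})\}\,d\mu .$$
The inclusion–exclusion formula for a maximum in terms of minima gives
$$\sum_{\mathcal J}(-1)^{|\mathcal J|}w_{\mathcal J}=\int H\,d\mu,\qquad H(a)=\Big(\min\{\lambda,\|a\|^2\}-\max_{i<j}\mathrm{dist}^2(a,B_{ij})\Big)^+ .$$

Suppose $u_1,\dots,u_k$ is a clique. Let $s=\delta/(3k)$ and $a=(1+s)(q_{u_1},\dots,q_{u_k})$. Then $\|a\|^2\le\lambda$, and $\mathrm{dist}^2(a,B_{ij})\le\|a\|^2-8s$ for all $i<j$. So $H(a)\ge8s$. Since $H$ is $O(\sqrt k)$-Lipschitz, $\int H\,d\mu\ge(kN)^{-O(k)}$.

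Conversely, suppose $H(a)>0$, and write $\|a\|^2=k+e$. For each pair $i<j$, expanding the distance to the nearest site of $B_{ij}$ gives an edge $(u,v)$ with
$$a_i\cdot q_u+a_j\cdot q_v>2+\tfrac14(e-\delta)^+ .$$
Summing over the pairs, each with its own edge, and using $k\ge4$,
$$\sum_{i<j}\big(\|a_i-q_u\|^2+\|a_j-q_v\|^2\big)<(k-1)e-\tfrac14k(k-1)(e-\delta)^+\le(k-1)\delta .$$
So each $a_i$ is at distance less than $1/(2N)$ from every vector $q_u$ chosen for it. All these choices name the same vertex, and the $k$ vertices obtained form a clique.

Thus $2^{\binom k2}$ robust costs, each computed to $O(k^2+k\log N)$ bits, decide whether a clique exists. Each instance has size polynomial in $k$ and $N$. This proves the claim for $\lambda$-ROT.

For $\alpha$-OPT, let $C(\alpha)$ be the optimal partial cost. The robust cost is the minimum over $\alpha\in[0,1]$ of $C(\alpha)+\lambda(1-\alpha)$. This function is convex, with Lipschitz constant polynomial in $k$ and $N$. Run a ternary search with evaluations accurate to $\varepsilon'$. By convexity, each step raises the minimum over the remaining interval by at most $2\varepsilon'$. So polynomially many partial costs, each computed to $O(k^2+k\log N)$ bits, give the robust cost to the required accuracy. ∎
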